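\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{bm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}

\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\xs}{\bm x^*}
\newcommand{\xb}{\bar{\bm x}}
\newcommand{\G}{\bm G}
\newcommand{\M}{\bm M}
\newcommand{\W}{\bm W}
\newcommand{\V}{\bm V}
\newcommand{\R}{\bm R}
\newcommand{\J}{\bm J}
\newcommand{\I}{\bm I}
\newcommand{\one}{\bm 1}
\newcommand{\Iset}{\mathcal I}
\newcommand{\Rset}[1]{\mathbb R^{#1}}
\newcommand{\ab}{\overline{\alpha}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short convergence proof for projected gradient-tracking in strongly monotone multi-cluster games}
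\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-cluster game, groups of cooperating agents compete against each other. Zimmermann, Tatarenko, Willert and Adamy proposed a projected gradient-tracking algorithm with a single step size for such games. We give a short, self-contained proof that it converges linearly to the Nash equilibrium for every step size below an explicit bound. We assume closed convex constraint sets, a strongly monotone game mapping, Lipschitz continuous local gradients, and connected graphs with doubly stochastic weights. The proof adds two scalar inequalities and needs no comparison matrix. Our bound admits all step sizes admitted by the original analysis. We also show that the original statement needs two amendments: the Lipschitz property, which is used there but not assumed, cannot be omitted, and the spectral radius given there as the rate is never below one.
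\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ooperation} and competition often occur in the same multi-agent system. The generators and batteries of a microgrid, for instance, share the goal of meeting demand cheaply, whereas different microgrids compete for power from the main grid. Multi-cluster games model this situation. Since the plants have limited capacities, a distributed solution method has to respect constraints.

A standard tool for fast distributed methods is gradient-tracking \cite{DiLorenzo2016}, \cite{Qu2018}. It yields linear convergence in unconstrained multi-cluster games \cite{Meng2020}, \cite{Zimmermann2021}, \cite{Pang2020}. Zimmermann, Tatarenko, Willert and Adamy \cite{ZTWA} added a projection and stated linear convergence of the resulting algorithm as their Theorem~1. Their argument uses two nested $2\times2$ matrices. The first is adapted from \cite{Bianchi2021}, and its spectral radius enters the second, which bounds the evolution of the distance to the equilibrium and of the tracking error. A comparison matrix for these two errors is also used in \cite{Lei2026}, for a different update in games with changing membership.

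Projections are a known obstacle for arguments of this kind. The tracking error is driven by the length of the last step. Akg\"un et al.\ \cite{Akgun2023} showed that, in a linear bound on this length, the coefficient of the distance to the solution need not vanish with the step size. They introduce a second step size, as does \cite{Dong2020}, and study a $3\times3$ matrix. For multi-cluster games, Nguyen et al.\ \cite{Nguyen2024} likewise add an averaging step. The works \cite{Akgun2023} and \cite{Nguyen2024} cover directed graphs, which we do not consider, but their algorithms differ from that of \cite{ZTWA}. The analysis of constrained gradient-tracking in \cite{Sun2019} rests on the descent of a common objective, which a game does not have in general. We are not aware of an earlier complete proof for the algorithm of \cite{ZTWA} itself.

Our proof never estimates the step length by the other errors. The optimality condition of the projection supplies one negative term that controls both the step length and the disagreement between the agents, and this term absorbs the growth of the tracking error. The ingredients are known individually. A negative squared step length is used to absorb gradient differences in \cite{Malitsky2020}, and tracking errors in \cite{Sun2019}. Splitting off the consensus component is standard in Nash equilibrium seeking \cite{Bianchi2021}, \cite{Tatarenko2021}. Weighted norms for multi-cluster games appear in \cite{Meng2020}, and a Lyapunov function with a weight proportional to the step size is used for unconstrained gradient-tracking in, e.g., \cite{Alghunaim2026}.

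This paper makes the following contributions:
\begin{enumerate}
\item We prove linear convergence of the unmodified algorithm of \cite{ZTWA}, with explicit step-size bound and rate. We assume closed convex constraint sets, a strongly monotone game mapping, Lipschitz continuous local gradients, and connected graphs with doubly stochastic weights. No result of \cite{ZTWA} or \cite{Bianchi2021} is used, and neither compact sets nor convex local costs are needed.
\item We show that our step-size range contains the one derived in \cite{ZTWA} and that our rate bound is stronger.
\item We show that our two departures from the printed statement are forced. Linear convergence can fail if the local gradients are not Lipschitz continuous, and the comparison matrix of \cite{ZTWA} has spectral radius at least one.
\end{enumerate}

Sections~\ref{sec:notation}--\ref{sec:algorithm} fix the notation, the problem and the algorithm. Section~\ref{sec:convergence} and Appendices~\ref{ap:ne}--\ref{ap:decrease} contain the entire convergence proof. Section~\ref{sec:comparison}, on which that proof does not depend, compares the result with \cite{ZTWA}. Section~\ref{sec:conclusion} gives a summary.

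\section{Notations}\label{sec:notation}
We largely keep the symbols of \cite{ZTWA}. The operator $\col$ stacks vectors, $\diag$ forms block diagonal matrices, $\otimes$ is the Kronecker product, and $\one_N$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\rho(\cdot)$ for the spectral radius. The Euclidean projection $p=\proj_C[u]$ onto a nonempty closed convex set $C$ is nonexpansive in $u$ and is the unique point of $C$ with
\begin{equation}\label{eq:proj}
(p-u)^T(p-z)\le0\quad\text{for all }z\in C.
\end{equation}

\section{Problem Formulation}\label{sec:problem}
\subsection{Game-theoretic Problem}
The agents $1,\dots,N$ are partitioned into clusters $\Iset_1,\dots,\Iset_H$ and numbered cluster by cluster. Cluster $h$ has $N_h\ge1$ members, and $N_{\min}$, $N_{\max}$ are the smallest and largest of these sizes. Cluster $h$ chooses $x^h\in\Omega^h\subseteq\Rset{n_h}$. The joint strategy is $x=(x^h,x^{-h})\in\Omega=\Omega^1\times\dots\times\Omega^H\subseteq\Rset n$. Agent $i\in\Iset_h$ has a private cost $f_i^h:\Rset n\to\Rset{}$, and cluster $h$ wants to solve
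\begin{equation}\label{eq:game}
\min_{x^h\in\Omega^h}F^h(x^h,x^{-h}),\qquad F^h=\frac1{N_h}\sum_{i\in\Iset_h}f_i^h .
\end{equation}
With $\nabla_h$ denoting the gradient in $x^h$, the game mapping is $M(x)=\col((\nabla_hF^h(x))_{h=1}^H)$.

\begin{assum}\label{as:sets}
Every $\Omega^h$ is nonempty, closed and convex.
\end{assum}
\begin{assum}\label{as:lip}
Every $f_i^h$ is differentiable in $x^h$, and $\nabla_hf_i^h$ is Lipschitz continuous on $\Rset n$. Its smallest Lipschitz constant is denoted by $\lambda_i$.
\end{assum}
\begin{assum}\label{as:mon}
There is $\mu>0$ with $(M(x)-M(z))^T(x-z)\ge\mu\|x-z\|^2$ for all $x,z\in\Rset n$.
\end{assum}
\begin{remark}\label{rem:lip}
The Lipschitz condition in Assumption~\ref{as:lip} is not listed among the assumptions of \cite{ZTWA}, where it is treated as a consequence of them. It is nevertheless part of the theorem stated there, whose step-size bound depends on a constant $L$ that exists only under this condition, see \eqref{eq:L} below. Proposition~\ref{prop:nolip} shows that it cannot be dropped.
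\end{remark}
\begin{definition}
A \emph{Nash equilibrium} is a point $x^*\in\Omega$ such that, for every $h$, the block $x^{h,*}$ solves \eqref{eq:game} with $x^{-h}=x^{-h,*}$.
\end{definition}
The next lemma is classical \cite{Facchinei2007}. Its proof is recalled in Appendix~\ref{ap:ne}.
\begin{lemma}\label{lem:ne}
Under Assumptions~\ref{as:sets}--\ref{as:mon} there is exactly one Nash equilibrium $x^*$, and for every $h$
\begin{equation}\label{eq:vi}
\nabla_hF^h(x^*)^T(z-x^{h,*})\ge0\quad\text{for all }z\in\Omega^h.
\end{equation}
\end{lemma}

\subsection{Distributed setting}
Agent $i$ holds an estimate $x_i=\col(x_i^{(1)},\dots,x_i^{(H)})\in\Rset n$ of the joint strategy. We put $\x=\col(x_1,\dots,x_N)$ and $\xs=\one_N\otimes x^*$. All agents communicate over a global graph with weight matrix $W$. The members of cluster $h$ also use a local graph with weight matrix $V^h$.
\begin{assum}\label{as:graphs}
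All these graphs are undirected and connected. The matrices $W$ and $V^h$ are doubly stochastic, positive on the diagonal and on the edges, and zero elsewhere.
\end{assum}
Let $V=\diag((V^h)_h)$. The averaging matrices $J=\frac1N\one_N\one_N^T$ and $R=\diag((\frac1{N_h}\one_{N_h}\one_{N_h}^T)_h)$ satisfy $JW=WJ=J$ and $RV=VR=R$. As is well known, there are $\sigma,\sigma_V\in[0,1)$ with
\begin{equation}\label{eq:sigma}
\|W-J\|\le\sigma,\qquad\|V-R\|\le\sigma_V .
\end{equation}
Indeed, $W^TW$ is positive semidefinite, stochastic and irreducible, so its largest eigenvalue $1$ is simple by the Perron--Frobenius theorem \cite{Horn}. Hence $\|W-J\|^2=\|W^TW-J\|<1$, and the same applies to each $V^h$. We abbreviate $\delta=1-\sigma_V$.

\section{Algorithm}\label{sec:algorithm}
The algorithm of \cite{ZTWA} starts from arbitrary $x_i(0)\in\Rset n$ and from $y_i^h(0)=\nabla_hf_i^h(x_i(0))$. Given a step size $\alpha>0$, agent $i\in\Iset_h$ computes
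\begin{subequations}\label{alg}
\begin{align}
\hat x_i(k)&=\textstyle\sum_{j=1}^Nw_{ij}x_j(k),\\
x_i^{(h)}(k+1)&=\proj_{\Omega^h}\big[\hat x_i^{(h)}(k)-\alpha y_i^h(k)\big],\label{alg:own}\\
x_i^{(-h)}(k+1)&=\hat x_i^{(-h)}(k),\label{alg:other}\\
y_i^h(k+1)&=\textstyle\sum_{j\in\Iset_h}v_{ij}^hy_j^h(k)+\nabla_hf_i^h(x_i(k+1))\nonumber\\
&\qquad-\nabla_hf_i^h(x_i(k)).\label{alg:track}
\end{align}
\end{subequations}
To work in one space, we place $y_i^h$ and $\nabla_hf_i^h(x_i)$ in block $h$ of a vector in $\Rset n$ whose other blocks are zero. Stacking over $i$ gives $\y$ and $\G(\x)$ in $\Rset{Nn}$. Let $\W,\V,\J,\R$ be the Kronecker products of $W,V,J,R$ with $I_n$. Then \eqref{alg:track} reads
\begin{equation}\label{eq:y}
\y(k+1)=\V\y(k)+\G(\x(k+1))-\G(\x(k)).
\end{equation}
We call $\M(\x)=\R\G(\x)$ the extended mapping. Up to the added zeros, it is the mapping of that name in \cite{ZTWA}. From $\R\V=\R$ and $\y(0)=\G(\x(0))$, induction gives
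\begin{equation}\label{eq:avg}
\R\y(k)=\M(\x(k))\quad\text{for all }k\ge0 .
\end{equation}

\section{Proving convergence}\label{sec:convergence}
Block $h$ of the strategy is updated by $N_h$ agents. To compensate for this, we equip $\Rset{Nn}$ with the inner product
\begin{equation*}
\langle\bm u,\bm v\rangle=\bm u^T(I_N\otimes D)\bm v,\qquad D=\diag\big((\tfrac1{N_h}I_{n_h})_h\big).
\end{equation*}
Its norm satisfies
\begin{equation}\label{eq:equiv}
N_{\min}\|\bm u\|_D^2\le\|\bm u\|^2\le N_{\max}\|\bm u\|_D^2 .
\end{equation}
The matrices $\W,\V,\J,\R$ commute with $I_N\otimes D^{1/2}$. Therefore $\J$ and $\R$ remain orthogonal projectors, and the bounds \eqref{eq:sigma} hold for $\W-\J$ and $\V-\R$ in the new norm. The roles of the monotonicity and Lipschitz constants are played by
\begin{equation*}
m=\frac{\mu N_{\min}}N,\qquad\ell=\max_h\max_{i\in\Iset_h}\lambda_i\sqrt{\frac{N_{\max}}{N_h}} .
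\end{equation*}

\begin{lemma}\label{lem:weights}
Under Assumptions~\ref{as:sets}--\ref{as:mon}, $\G$ and $\M$ are $\ell$-Lipschitz in $\|\cdot\|_D$, and every $\bm u=\one_N\otimes u$ satisfies
\begin{equation*}
\langle\M(\bm u)-\M(\xs),\bm u-\xs\rangle\ge m\|\bm u-\xs\|_D^2 .
\end{equation*}
In particular, $m\le\ell$.
\end{lemma}
This is verified in Appendix~\ref{ap:weights}. We now define
\begin{equation}\label{eq:const}
\ab=\frac{1-\sigma}{\ell^2/m+4\ell/\delta},\qquad
q(\alpha)=\sqrt{1-2\alpha m\Big(1-\frac\alpha{\ab}\Big)} .
\end{equation}
For $0<\alpha<\ab$ we have
\begin{equation}\label{eq:small}
2\alpha m\le2\ab\ell\le\delta/2,
\end{equation}
so that $0<q(\alpha)<1$.

\begin{prop}\label{prop:decrease}
Let Assumptions~\ref{as:sets}--\ref{as:graphs} hold and let $0<\alpha<\ab$. Along the iterates of \eqref{alg}, the quantity
\begin{equation*}
\Psi(k)=\|\x(k)-\xs\|_D^2+\frac\alpha\ell\,\|\y(k)-\R\y(k)\|_D^2
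\end{equation*}
satisfies $\Psi(k+1)\le q(\alpha)^2\,\Psi(k)$ for all $k\ge0$.
\end{prop}
Appendix~\ref{ap:decrease} contains the proof. The main theorem follows at once.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:sets}--\ref{as:graphs}, the game \eqref{eq:game} has a unique Nash equilibrium $x^*$. For every $\x(0)\in\Rset{Nn}$ and every step size $0<\alpha<\ab$, the estimates generated by \eqref{alg} converge linearly to $\xs=\one_N\otimes x^*$:
\begin{equation*}
\|\x(k)-\xs\|\le\sqrt{N_{\max}\Psi(0)}\;q(\alpha)^k,\qquad q(\alpha)<1 .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
The first claim is Lemma~\ref{lem:ne}. By \eqref{eq:equiv} and Proposition~\ref{prop:decrease}, $\|\x(k)-\xs\|^2\le N_{\max}\Psi(k)\le N_{\max}q(\alpha)^{2k}\Psi(0)$.
\end{IEEEproof}

\begin{remark}
Let $L$ be a Euclidean Lipschitz constant of $\M$, as in \cite{ZTWA}. Changing only the estimate of agent $i\in\Iset_h$ changes $\M$, in norm, by $1/\sqrt{N_h}$ times the change of $\nabla_hf_i^h$. Hence
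\begin{equation}\label{eq:L}
\lambda_i\le\sqrt{N_h}\,L,\qquad\ell\le\sqrt{N_{\max}}\,L .
\end{equation}
Thus $\ab\ge(1-\sigma)/(N^2L^2/\mu+4\sqrt NL/\delta)$. This is a step-size bound in terms of $N,L,\mu,\sigma,\sigma_V$ alone, of the kind asserted in \cite[Theorem~1]{ZTWA}.
\end{remark}

\section{Comparison with the original statement}\label{sec:comparison}
\subsection{Step size and rate}
Appendix~C of \cite{ZTWA} specifies a step-size bound and a rate. Its formulas divide by $\|\I-\R\|$, so they require some $N_h\ge2$, in which case this norm equals one. They involve $L$, a common Lipschitz constant $L_1$ of the local gradients, and $s=s(\alpha)=\sqrt{\rho(A(\alpha))}$. Here $A(\alpha)$ is the symmetric $2\times2$ matrix of \cite[Proposition~2]{ZTWA}. We only need the following bounds, which can be read off from its entries:
\begin{equation}\label{eq:A}
A_{11}\ge1-2\alpha\mu/N,\qquad A_{12}\ge\alpha L,\qquad A_{22}\ge\sigma^2 .
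\end{equation}
The rate is given as $O(\rho(A_\tau(\alpha))^k)$ with
\begin{equation*}
A_\tau(\alpha)=\begin{bmatrix}s&\alpha\\L_1(1+s)&\sigma_V+\alpha L_1\end{bmatrix}.
\end{equation*}
The step-size bound is $\min\{\alpha^*(\alpha_0),\alpha_0\}$ for a certain $\alpha_0\in(0,\delta/L_1]$, where
\begin{equation*}
\alpha^*(\alpha)=\frac{(1-s)(\delta-\alpha L_1)}{L_1(1+s)} .
\end{equation*}

\begin{prop}\label{prop:compare}
Let Assumptions~\ref{as:sets}--\ref{as:graphs} hold and let $N_{\max}\ge2$. Then
\begin{enumerate}[label=\alph*)]
\item $\alpha^*(\alpha_0)\le\ab$ for every $\alpha_0\in(0,\delta/L_1]$;
\item $\rho(A_\tau(\alpha))\ge1$ for every $\alpha>0$.
\end{enumerate}
\end{prop}
See Appendix~\ref{ap:compare} for the proof. By a), Theorem~\ref{thm:main} covers every step size admitted in \cite{ZTWA}. By b), it implies the bound $O(\rho(A_\tau(\alpha))^k)$, but the accompanying claim $\rho(A_\tau(\alpha))<1$ is false. The number $q(\alpha)$ supplies the linear rate that this claim was meant to provide.

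No other comparison matrix for the two Euclidean errors $\|\x-\xs\|$ and $\|\y-\R\y\|$ works in general. Take strategies $u,v\in[-2,2]$, a cluster of two agents that both have cost $u^2/2-3uv$, and a cluster of one agent with cost $v^2/2+3uv$. Then $\mu=1$ and $x^*=0$. If all estimates start at $(1,1)$, the initial tracking error is zero. Yet for $0<\alpha\le1/2$ the first step raises $\|\x\|^2$ from $6$ to $2(1+2\alpha)^2+(1-4\alpha)^2+3=6+24\alpha^2$. The upper left entry of any nonnegative comparison matrix, and hence its spectral radius, must exceed one.

\subsection{The Lipschitz condition}
The assumptions listed in \cite{ZTWA} are our Assumptions~\ref{as:sets}, \ref{as:mon} and \ref{as:graphs}, together with compactness of the $\Omega^h$, Lipschitz continuity of $M$, and local costs that are continuously differentiable and convex in $x^h$. They do not suffice.
\begin{prop}\label{prop:nolip}
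There are a game and graphs with all these properties, and an initial estimate, such that the iterates of \eqref{alg} do not converge linearly to $\xs$ for any $\alpha\in(0,1/18]$.
\end{prop}
The example is constructed in Appendix~\ref{ap:nolip}.

\section{Conclusion}\label{sec:conclusion}
Under Assumptions~\ref{as:sets}--\ref{as:graphs} and for $0<\alpha<\ab$, one weighted sum of two squared errors decreases by a fixed factor in every iteration of projected gradient-tracking. This proves the convergence theorem of \cite{ZTWA}, with its Lipschitz hypothesis made explicit and its rate corrected. In particular, with doubly stochastic weights the projection does not call for a second step size.

\appendix
\subsection{Proof of Lemma~\ref{lem:ne}}\label{ap:ne}
\begin{IEEEproof}
Assumption~\ref{as:mon}, applied to points that differ only in block $h$, shows that $F^h$ is convex in $x^h$. So $x^*\in\Omega$ is a Nash equilibrium if and only if \eqref{eq:vi} holds for all $h$. By \eqref{eq:proj}, this means that $x^*$ is a fixed point of $x\mapsto\proj_\Omega[x-\beta M(x)]$, where $\beta>0$ is arbitrary. By Assumption~\ref{as:lip}, $M$ has a Lipschitz constant $L_0$. For $\beta=\mu/L_0^2$,
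\begin{equation*}
\|x-z-\beta(M(x)-M(z))\|^2\le(1-\mu^2/L_0^2)\|x-z\|^2 .
\end{equation*}
The map is therefore a contraction of $\Rset n$ and has exactly one fixed point.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{ap:weights}
\begin{IEEEproof}
For all $\bm u,\bm v\in\Rset{Nn}$, the definition of $\ell$ and \eqref{eq:equiv} give
\begin{align*}
\|\G(\bm u)-\G(\bm v)\|_D^2&\le\sum_h\sum_{i\in\Iset_h}\frac{\lambda_i^2}{N_h}\|u_i-v_i\|^2\\
&\le\ell^2\|\bm u-\bm v\|_D^2 .
\end{align*}
The bound passes to $\M=\R\G$ because $\R$ is an orthogonal projector. If $\bm u=\one_N\otimes u$, then $\M(\bm u)$ contains $N_h$ copies of $\nabla_hF^h(u)$, each weighted by $1/N_h$. The inner product in the lemma thus equals $(M(u)-M(x^*))^T(u-x^*)$, which is at least $\frac\mu N\|\bm u-\xs\|^2\ge m\|\bm u-\xs\|_D^2$. The Cauchy--Schwarz inequality now yields $m\le\ell$.
\end{IEEEproof}

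\subsection{Proof of Proposition~\ref{prop:decrease}}\label{ap:decrease}
\begin{IEEEproof}
We omit the index $k$ and mark values at time $k+1$ by a plus sign. Both the old and the new estimate are measured from the old average $\xb=\J\x$:
\begin{equation*}
\bm r=\xb-\xs,\quad\bm a=\x-\xb,\quad\bm b=\x_+-\xb,\quad\bm t=\y-\R\y .
\end{equation*}
Let $r,a,b,t$ be the $D$-norms of these vectors, and put $e=\|\x-\xs\|_D$ and $d=\sqrt{a^2+b^2}$. Since $\J\bm r=\R\bm r=\bm r$ and $\J\bm a=\J\W\bm a=\R\bm t=0$, the vector $\bm r$ is orthogonal to $\bm a$, $\W\bm a$ and $\bm t$. In particular, $e^2=r^2+a^2$. By \eqref{eq:sigma}, $\|\W\bm a\|_D\le\sigma a$.

\textbf{Part 1 - Two inequalities:}
For $i\in\Iset_h$, write $p_i$ for the projected point in \eqref{alg:own}. By \eqref{eq:proj} and \eqref{eq:vi},
\begin{equation*}
\big(p_i-\hat x_i^{(h)}+\alpha y_i^h-\alpha\nabla_hF^h(x^*)\big)^T(p_i-x^{h,*})\le0 .
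\end{equation*}
We divide by $N_h$ and sum over all agents. The remaining blocks of $\x_+-\W\x$, $\y$ and $\M(\xs)$ are zero. As $\x_+-\W\x=\bm b-\W\bm a$ and $\x_+-\xs=\bm r+\bm b$, the result is
\begin{equation}\label{eq:key}
\langle\bm b-\W\bm a,\bm r+\bm b\rangle+\alpha\langle\y-\M(\xs),\bm r+\bm b\rangle\le0 .
\end{equation}
For the first term, $e_+^2-e^2=2\langle\bm r,\bm b\rangle+b^2-a^2$ gives
\begin{align*}
2\langle\bm b-\W\bm a,\bm r+\bm b\rangle&=e_+^2-e^2+d^2-2\langle\W\bm a,\bm b\rangle\\
&\ge e_+^2-e^2+(1-\sigma)d^2 .
\end{align*}
For the second term, \eqref{eq:avg} gives
\begin{equation*}
\y-\M(\xs)=\bm t+[\M(\x)-\M(\xb)]+[\M(\xb)-\M(\xs)],
\end{equation*}
so that, by $\langle\bm t,\bm r\rangle=0$ and Lemma~\ref{lem:weights},
\begin{equation*}
\langle\y-\M(\xs),\bm r+\bm b\rangle\ge-tb-\ell a(r+b)+mr^2-\ell rb .
\end{equation*}
We insert both bounds into \eqref{eq:key} and use $b\le d$, $a+b\le\sqrt2\,d$ and $2ab\le d^2$:
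\begin{align}
e_+^2-e^2\le{}&-2\alpha mr^2-(1-\sigma-\alpha\ell)d^2\nonumber\\
&+2\sqrt2\,\alpha\ell rd+2\alpha td .\label{eq:first}
\end{align}

Next, multiplying \eqref{eq:y} by $\I-\R$ gives
\begin{equation*}
\bm t_+=(\V-\R)\bm t+(\I-\R)(\G(\x_+)-\G(\x)).
\end{equation*}
Since $\x_+-\x=\bm b-\bm a$, we get $t_+\le(1-\delta)t+\delta\,(\sqrt2\,\ell d/\delta)$. By convexity of the square,
\begin{equation}\label{eq:second}
t_+^2-t^2\le-\delta t^2+2\ell^2d^2/\delta .
\end{equation}

\textbf{Part 2 - Their sum:}
Let $\theta=\alpha/\ab\in(0,1)$. By $2uv\le u^2+v^2$, the mixed terms in \eqref{eq:first} satisfy
\begin{align*}
2\sqrt2\,\alpha\ell rd&\le2\theta\alpha mr^2+\ab\,\frac{\ell^2}m\,d^2,\\
2\alpha td&\le\theta\delta\,\frac\alpha\ell\,t^2+\ab\,\frac\ell\delta\,d^2 .
\end{align*}
Add $\alpha/\ell$ times \eqref{eq:second} to \eqref{eq:first} and apply these bounds. By \eqref{eq:const} and $\delta\le1$, the resulting coefficient of $d^2$ is
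\begin{equation*}
-(1-\sigma)+\ab\Big(\frac{\ell^2}m+\frac\ell\delta\Big)+\alpha\ell+\frac{2\alpha\ell}\delta\le-(1-\theta)\frac{3\ab\ell}\delta .
\end{equation*}
Therefore
\begin{equation*}
\Psi_+-\Psi\le-(1-\theta)\Big(2\alpha m\,r^2+\frac{3\ab\ell}\delta\,d^2+\delta\,\frac\alpha\ell\,t^2\Big).
\end{equation*}
By \eqref{eq:small}, both $3\ab\ell/\delta$ and $\delta$ are at least $2\alpha m$. Since $r^2+d^2\ge e^2$, the right-hand side is at most $-2\alpha m(1-\theta)\Psi$, as claimed.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{ap:compare}
\begin{IEEEproof}
Both $L$ and $L_1$ are Euclidean Lipschitz constants of $\M$. Start from equal estimates and shift block $h$ of every agent in $\Iset_h$ by the same vector $w$. Then $\x$ moves by $\sqrt{N_h}\|w\|$, and by Assumption~\ref{as:mon}, $\M(\x)$ moves by at least $\mu\sqrt{N_h}\|w\|$. Hence $L,L_1\ge\mu$. Note also that $N\ge2$.

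Part a): Let $B=L^2L_1/(\mu^2\delta)$, which is at least $L^2/\mu$ and at least $L_1/\delta$. From \eqref{eq:L}, $\lambda_i\le L_1$ and $N_{\max}/N_{\min}\le N-1$ we obtain
\begin{equation*}
\frac{\ell^2}m\le N(N-1)B,\qquad\frac{4\ell}\delta\le4\sqrt{N-1}\,B\le2NB .
\end{equation*}
The sum is at most $\frac32N^2B$, so $\ab\ge2(1-\sigma)/(3N^2B)$.

Now let $z=\mu/(NL)\le\frac12$ and $s=s(\alpha_0)$. Evaluating the quadratic form of $A(\alpha_0)$ at $(1,z)$ and using \eqref{eq:A} gives $s^2(1+z^2)\ge1+\sigma^2z^2$. Thus $1-s^2\le(1-\sigma^2)z^2\le\frac14$, and in particular $(1+s)^2>3$. Consequently,
\begin{equation*}
\alpha^*(\alpha_0)=\frac{(1-s^2)(\delta-\alpha_0L_1)}{L_1(1+s)^2}\le\frac{2(1-\sigma)z^2\delta}{3L_1},
\end{equation*}
and the last expression equals $2(1-\sigma)/(3N^2B)$.

Part b): Suppose $\rho(A_\tau(\alpha))<1$. As the matrix is nonnegative, its diagonal entries are below one and $\det(I_2-A_\tau(\alpha))>0$. Together with $s^2\ge A_{11}$ this gives
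\begin{equation*}
\alpha L_1<(1-s)(\delta-\alpha L_1)\le1-s^2\le\frac{2\alpha\mu}N\le\alpha L_1,
\end{equation*}
a contradiction.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:nolip}}\label{ap:nolip}
\begin{IEEEproof}
\textbf{Part 1 - The game:}
Choose a compactly supported $C^2$ function $\chi$ with $|\chi''|\le1$ and $\chi(z)=z$ on $[-2,2]$. One can take $\chi(z)=c\chi_0(z/c)$ with $c$ large, where $\chi_0$ is $C^2$, compactly supported and equal to the identity near $0$. Put
\begin{equation*}
\psi(u,v)=|v|^{4/3}\chi\big(u|v|^{-2/3}\big)\ \text{ for }v\ne0,\qquad\psi(u,0)=0 .
\end{equation*}
Uniformly in $u$, we have $\psi=O(|v|^{4/3})$, $\partial_u\psi=O(|v|^{2/3})$ and $\partial_v\psi=O(|v|^{1/3})$, so $\psi\in C^1(\Rset2)$. Moreover, $|\partial_u^2\psi|\le1$.

Take two clusters of two agents each, with $\Omega^h=[0,1]$, $W=J$ and $V=R$. In either cluster the two costs are $u^2/2\pm\psi(u,v)$, where $u$ is the cluster's own strategy and $v$ that of its opponent. These costs are $C^1$ and convex in $u$. Also $M(x)=x$, so $x^*=0$.

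\textbf{Part 2 - The iterates:}
Let all estimates start at $(1,1)$ and let $0<\alpha\le1/18$. By symmetry both clusters evolve alike. Denote by $u_k^\pm$, $g_k^\pm$ and $y_k^\pm$ the own entries, local gradients and tracking variables of the two agents, and by $v_k$ their common estimate of the opponent. Then $y_0^\pm=g_0^\pm$ and, by \eqref{alg} and \eqref{eq:avg},
\begin{align*}
v_{k+1}&=\tfrac14(u_k^++u_k^-)+\tfrac12v_k,\\
u_{k+1}^\pm&=\proj_{[0,1]}[v_{k+1}-\alpha y_k^\pm],\\
y_{k+1}^\pm&=g_{k+1}^\pm\mp\tfrac12(g_k^+-g_k^-).
\end{align*}
Hence $2^{-k}\le v_k\le1$, and $\phi_k=v_k^{2/3}$ satisfies $v_k\le\phi_k\le2\phi_{k+1}$.

We claim that $u_k^\pm\le2\phi_k$ for all $k$, which implies $g_k^\pm=u_k^\pm\pm\phi_k$. This is true for $k=0$. If it is true up to $k$, then $|g_j^\pm|\le3\phi_j$ for $j\le k$, so $|y_k^\pm|\le18\phi_{k+1}$. It follows that $u_{k+1}^\pm\le(1+18\alpha)\phi_{k+1}\le2\phi_{k+1}$.

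Suppose that $\|\x(k)\|=O(\kappa^k)$ for some $\kappa\in(0,1)$. For large $k$ we have $u_{k+1}^+<1$, hence $-\alpha y_k^+\le u_{k+1}^+$, and therefore
\begin{equation*}
\phi_{k-1}-\phi_k=-y_k^++u_k^+-\tfrac12(u_{k-1}^+-u_{k-1}^-)\le C\kappa^k
\end{equation*}
with a constant $C$. Summing these inequalities and using $\phi_k\to0$ gives $\phi_k=O(\kappa^k)$, that is, $v_k=O(\kappa^{3k/2})$. Since $u_k^\pm\le4v_{k+1}$, the supposition also holds with $\kappa^{3/2}$ in place of $\kappa$. After finitely many repetitions it holds with some $\kappa<1/2$, contradicting $v_k\ge2^{-k}$.
\end{IEEEproof}

\end{document}
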